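# The Diversity Order of Equilibrium Uniqueness in Energy-Efficient MIMO Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how often the energy efficiency (EE) game on a multi-input multi-output (MIMO) interference channel has more than one Nash equilibrium (NE) when the interference is weak. We consider a fixed number $K\ge2$ of links, each with $M\ge2$ transmit and $N\ge2$ receive antennas, under independent Rayleigh fading, and let the mean cross gain $\epsilon$ tend to zero. At fixed signal-to-noise ratio (SNR), the probability of multiple NEs is $\Theta(\epsilon^{2MN+3}\ln(1/\epsilon))$ without a transmit power constraint and $\Theta(\epsilon^{2MN+6}\ln(1/\epsilon))$ with one. The second law also holds for the rate maximization game. The same laws give the probability that asynchronous best responses fail to converge globally to a single NE. If the SNR grows as $\epsilon^{-s}$, the exponent of the EE game increases by exactly $sMN$. By comparison, the standard spectral-radius condition for uniqueness fails with an exponent of at most $2(|M-N|+1)$. Thus, under weak interference, uniqueness is governed by the product of the antenna numbers and not by their difference.

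## I. Introduction

Energy efficiency is a central design goal for wireless networks, many of which have no central controller. A natural design lets every link maximize its own ratio of rate to consumed power against the interference it measures. Pan *et al.* [1] studied this game for MIMO interference channels and proposed the asynchronous distributed energy-efficient (ADEE) algorithm to play it. The outcome is predictable when the game has a single NE and the algorithm reaches it from every starting point. Over fading channels, these two properties are random events.

Their probability is customarily assessed by drawing random channels and counting how often a sufficient condition holds. In this way, [1, Fig. 1] observed that square arrays do worse as they grow and that unequal antenna numbers do much better. Such an experiment cannot tell whether the game or only the condition is failing. We therefore ask: *how likely is it that the game really has several equilibria, and how does this depend on the antennas?* We answer this question up to constant factors in the weak interference limit, which is the limit of large cross distance in that experiment.

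### A. Related Work

For the MIMO rate game, Scutari *et al.* [2] proved uniqueness and asynchronous convergence under conditions that imply $\rho(S)<1$. Here $S$ collects the cross gains, normalized by the pseudoinverses of the direct channels. EE games on parallel channels were treated in [3]–[5]. For the MIMO EE game, the condition of [1] was followed by those of Thiran *et al.* [6]. For square channels, these require $\rho(S)<1$ together with a Lipschitz bound on the optimal powers.

All of these MIMO conditions deteriorate with the smallest singular value of a direct channel. For parallel channels, [7] showed that subcarriers which are never used may be left out of the condition. Our Lemma 2 can be viewed as a counterpart for eigenmodes, which rotate with the interference. The equilibria of the rate game with two users and two parallel channels were classified in [8]. We know of no earlier result on the decay rate of the true probability of non-uniqueness in either MIMO game.

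We borrow the notion of diversity order from outage analysis [9]. Our parametrization of the equilibria is in the spirit of Kohlberg and Mertens [10]. Counting equilibria by integrating a Jacobian is the Kac–Rice method; see McLennan [11] for finite random games.

### B. Contributions

Our results, all for $K,M,N\ge2$, are as follows.

1. We give a test for uniqueness and global asynchronous convergence that applies to arbitrary nonzero direct channels. It needs to hold at only one NE, and it requires no lower bound on the smallest singular value.
2. Under Rayleigh fading at fixed SNR, we prove matching upper and lower bounds on the probability of multiple NEs as $\epsilon\to0$. The diversity order is $2MN+3$ without a power constraint. It is $2MN+6$ with a power constraint, and also in the rate game. Our test attains these orders, so no sufficient condition can fail less often by more than a constant factor.
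3. For the EE game with SNR $\epsilon^{-s}$, we show that the diversity order increases by exactly $sMN$.
4. At fixed SNR, we show that the condition of [1] has order at most $(|M-N|+1)/2$ and that $\rho(S)<1$ has order at most $2(|M-N|+1)$. For $4\times4$ links these bounds are $1/2$ and $2$, whereas the true order is $35$ or $38$.

Section II formulates the problem, Section III develops the test, Section IV gives the diversity results, and Section V concludes. Proofs are in the appendices.

*Notations:* $(\cdot)^H$, $(\cdot)^\dagger$, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\rho(\cdot)$ denote the conjugate transpose, pseudoinverse, spectral norm, Frobenius norm and spectral radius. We write $[t]^+=\max\{t,0\}$ and $1/0=\infty$. Derivatives $\mathrm D$ and their determinants are taken over the reals. Positive constants $c,C$ may change from line to line, while numbered constants are fixed. They depend only on $K,M,N,P_{\rm C},P_{\rm T}$ unless stated otherwise.

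## II. System Model and Problem Formulation

There are $K\ge2$ links, each with $M$ transmit and $N$ receive antennas. We assume $m=\min\{M,N\}\ge2$, since otherwise the transmit directions are fixed and the game reduces to scalar power control. Let $H_{jk}\in\mathbb C^{N\times M}$ be the channel from transmitter $j$ to receiver $k$. Link $k$ chooses a covariance $Q_k\succeq0$ with $\operatorname{tr}Q_k\le P_{\rm T}$ to maximize

$$\mathrm{EE}_k(Q)=\frac{\ln\det(I+H_{kk}^HR_k^{-1}H_{kk}Q_k)}{\operatorname{tr}Q_k+P_{\rm C}},\qquad R_k(Q)=I+\sum_{j\ne k}H_{jk}Q_jH_{jk}^H. \tag{1}$$

Here $P_{\rm C}>0$ is the circuit power and $0<P_{\rm T}\le\infty$. By convention, $P_{\rm C}=\infty$ with $P_{\rm T}<\infty$ denotes the rate game, whose payoff is the numerator of (1). An NE is a profile at which every link plays a best response.

In the ADEE algorithm, links replace their covariances by best responses to possibly outdated covariances of the others. A schedule is *admissible* if every link updates infinitely often and the time stamps of the information used tend to infinity. For the rate game, this is the asynchronous waterfilling algorithm of [2].

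The fading model is

$$H_{kk}=\sqrt\gamma\,G_{kk},\qquad H_{jk}=\sqrt\epsilon\,G_{jk}\quad(j\ne k), \tag{2}$$

where all entries of all $G_{jk}$ are independent $\mathcal{CN}(0,1)$ variables. The game is played on each realization. We call $\gamma$ the SNR.

***Definition 1:*** Let $\pi_1$ be the probability that the game has more than one NE. Let $\pi_2$ be the (outer) probability that there is no single NE to which the ADEE algorithm converges for all feasible initial profiles and admissible schedules. The *diversity order* of a probability $\pi$ is $\lim_{\epsilon\to0}\ln\pi/\ln\epsilon$.

To treat all cases together, we put

$$\theta=\begin{cases}1/2,&P_{\rm T}=\infty,\\0,&P_{\rm T}<\infty,\end{cases}\qquad\qquad a=MN+3(1-\theta). \tag{3}$$

## III. Existence and Uniqueness of the NE

### A. Sensitivity of the Per-Link Response

The best response of link $k$ has the form $F_k(Q)=f(B_k)$, where $B_k=R_k^{-1/2}H_{kk}$ is its *whitened channel*.

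For a nonzero $B\in\mathbb C^{N\times M}$, let $d_1\ge\dots\ge d_M$ be the eigenvalues of $B^HB$, with orthonormal eigenvectors $v_i$. Write $Bv_i=\sqrt{d_i}\,u_i$ when $d_i>0$. We define the fade depth, the relative gap and the sensitivity of $B$ by

$$x(B)=1+\|B\|_F^{-2},\qquad g(B)=1-\frac{d_2}{d_1},\qquad\Lambda(B)=\min\Big\{x,\frac{x^\theta}{g}\Big\}. \tag{4}$$

Let $\phi(\mu,n)=\int_0^\mu[\ln(t/n)]^+dt$. Define $\mu_{\rm E}$ and $\mu_{\rm T}$ by

$$\sum_i\phi(\mu_{\rm E},1/d_i)=P_{\rm C},\qquad\sum_i[\mu_{\rm T}-1/d_i]^+=P_{\rm T}, \tag{5}$$

where an infinite right side gives an infinite level. The waterfilling form in the next lemma is known [1], [6].

***Lemma 1:*** The best response is $f(B)=\sum_iq_iv_iv_i^H$, with $q_i=[\mu-1/d_i]^+$ and $\mu=\mu(B)=\min\{\mu_{\rm E},\mu_{\rm T}\}$. Moreover:

(a) If $\xi\ge1$ and $d_i(B')\ge d_i(B)/\xi$ for all $i$, then $\mu(B')\le\xi\mu(B)$.

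(b) $q_1\le Cx^\theta$ and $\mu\le Cx$.

(c) If $d_1\le1$, then $q_1\ge c\,d_1^{-\theta}$.

***Proof:*** See Appendix A. □

The next bound holds for perturbations of any size, although its constants are evaluated at only one of the two points.

***Lemma 2:*** There is a constant $c_0$ with the following property. For $H\ne0$ and $R,R'\succeq I$, the matrices $B=R^{-1/2}H$ and $B'=R'^{-1/2}H$ satisfy

$$\|f(B)-f(B')\|_F\le\kappa(B)\,\|R-R'\|_F,\qquad\kappa(B)=\min\{(1+\sqrt m)\mu(B),\ c_0\Lambda(B)\}. \tag{6}$$

***Proof:*** See Appendix B. □

### B. A Test for Uniqueness and Convergence

***Theorem 1:*** Suppose that all direct channels are nonzero, and let $\eta=\max_k\sum_{j\ne k}\|H_{jk}\|_2^2$. The game has an NE. If the whitened channels at some NE satisfy

$$\eta^2\kappa(B_j)\kappa(B_k)<1\qquad\text{for all }j\ne k, \tag{7}$$

then this NE is unique, and the ADEE algorithm converges to it for every feasible initial profile and every admissible schedule.

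***Proof:*** See Appendix C. □

***Remark 1 - Explicit forms of the test:*** In the EE game, the water level at an NE is at most $1/\mathrm{EE}_k$ (Appendix A). Hence (7) holds whenever $(1+\sqrt m)\eta<\sqrt{\mathrm{EE}_j\mathrm{EE}_k}$ for all $j\ne k$ at some NE. If $P_{\rm T}<\infty$, one can instead use $\mu(B_k)\le P_{\rm T}+(1+\eta P_{\rm T})/\|H_{kk}\|_2^2$. This requires no knowledge of an NE and involves only the *largest* singular value of $H_{kk}$.

Let $\pi_3$ be the probability that some NE violates (7). The algorithm stays at any NE from which it starts, so Theorem 1 gives $\pi_1\le\pi_2\le\pi_3$.

## IV. Diversity Analysis

### A. Impact of the Cross-Channel Gain

Our main result is stated for $\gamma=1$. Any other fixed SNR reduces to this case by rescaling the powers.

***Theorem 2:*** Fix $K,M,N\ge2$, $P_{\rm C}$ and $P_{\rm T}$, and let the channels follow (2) with $\gamma=1$. For all sufficiently small $\epsilon$,

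$$c\,\epsilon^{2a}\ln\frac1\epsilon\ \le\ \pi_1\ \le\ \pi_2\ \le\ \pi_3\ \le\ C\,\epsilon^{2a}\ln\frac1\epsilon. \tag{8}$$

The diversity order $2a$ equals $2MN+3$ for the EE game with $P_{\rm T}=\infty$. It equals $2MN+6$ for the EE game with $P_{\rm T}<\infty$ and for the rate game.

***Proof:*** See Appendix D. □

***Remark 2 - Interpretation of the exponent:*** The lower bound comes from two faded links whose gains $z_1,z_2$ have a product of order $\epsilon^2$. The second stream of each link disturbs the first stream of the other. This raises the other's water level and feeds its second stream, which closes a positive feedback loop.

A fade of the whole matrix to gain $z$ has probability of order $z^{MN}$. A faded link keeps two streams only if its gap is $O(z^{1-\theta})$, and eigenvalue repulsion makes this cost a further factor $z^{3(1-\theta)}$. The logarithm counts the ways of sharing the fade between the two links. The unconstrained EE game has the lower order because a faded link raises its power to order $z^{-1/2}$, and so opens a second stream more easily.

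### B. Impact of the SNR

At high SNR weak eigenmodes become active, so one might expect $|M-N|$ to enter the exponent. In the following scaling it does not.

***Theorem 3:*** Fix $K,M,N\ge2$, $P_{\rm C}<\infty$, $P_{\rm T}\le\infty$ and $s>0$. Let the channels follow (2) with $\gamma=\epsilon^{-s}$. Then $\pi_1$, $\pi_2$ and $\pi_3$ all have diversity order $2a+sMN$.

***Proof:*** See Appendix E. □

### C. Comparison with Existing Conditions

Let the columns of $V_j$ be an orthonormal basis of the range of $H_{jj}^H$. Put $\bar H_{jk}=H_{jk}V_j$ and $T_k=(I+P_{\rm T}\sum_j\bar H_{jk}\bar H_{jk}^H)^{-1}$. Let $J_k$ be the block row of the Kronecker products $\bar H_{jk}^*\otimes\bar H_{jk}$, $j\ne k$, where $*$ denotes conjugation. The condition of [1, Sec. III-B] is

$$\alpha_k=\frac{\|\bar H_{kk}\|_2^2\,\|J_k\|_2}{\lambda_{\min}(\bar H_{kk}^HT_k\bar H_{kk})^2}<\frac1{\sqrt{K-1}}\qquad\text{for all }k. \tag{9}$$

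The matrix $S$ of [2] has zero diagonal and off-diagonal entries $S_{kj}=\|H_{kk}^\dagger H_{jk}\|_2^2$.

***Theorem 4:*** Under the assumptions of Theorem 2, let $b=|M-N|+1$. For small $\epsilon$, condition (9) fails with probability at least $c\,\epsilon^{b/2}$, for every finite $P_{\rm T}$. The condition $\rho(S)<1$ fails with probability at least $c\,\epsilon^{2b}$.

***Proof:*** See Appendix F. □

**Table I. Diversity orders at fixed SNR**

| Antennas | Condition (9) | $\rho(S)<1$ | True order, $P_{\rm T}=\infty$ | True order, $P_{\rm T}<\infty$ |
|---|---|---|---|---|
| $2\times2$ | $\le1/2$ | $\le2$ | 11 | 14 |
| $2\times6$ | $\le5/2$ | $\le10$ | 27 | 30 |
| $3\times5$ | $\le3/2$ | $\le6$ | 33 | 36 |
| $4\times4$ | $\le1/2$ | $\le2$ | 35 | 38 |

***Remark 3 - Placement of the antennas:*** Adding antennas at one end improves uniqueness, in agreement with [1]. For small $\epsilon$, however, enlarging a square array also improves it. For a fixed total $M+N$ with $M,N\ge2$, the most balanced split has the highest order. In this regime, the apparent advantage of unequal arrays belongs to the sufficient conditions and not to the game.

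## V. Conclusion

We have found, up to constant factors, the probability that the MIMO EE and rate games have several equilibria under Rayleigh fading, at fixed SNR and vanishing cross gain. A test at a single equilibrium attains this order and also certifies asynchronous convergence. For the EE game, we have also found the exponent when the SNR grows polynomially in $1/\epsilon$. The results are asymptotic. The leading constants, and the regime in which the interference stays above the noise, remain open.

## Appendix A: Proof of Lemma 1

For a given total power $p$, waterfilling uniquely maximizes the rate. The resulting rate $\mathcal R=\sum_i[\ln(\mu d_i)]^+$ satisfies $d\mathcal R/dp=1/\mu$ and $\mu\mathcal R-p=\sum_i\phi(\mu,1/d_i)$. The derivative of $\mathcal R/(p+P_{\rm C})$ therefore has the sign of $P_{\rm C}-\sum_i\phi(\mu,1/d_i)$, which strictly decreases in $p$. This proves the formula for $f$. It also gives $\mu\mathcal R\le p+P_{\rm C}$ at the optimum, as used in Remark 1.

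Both $\phi(\mu,n)$ and $[\mu-n]^+$ are nondecreasing in $\mu$, nonincreasing in $n$ and homogeneous of degree one. This gives (a).

Next, $x-1\le1/d_1\le m(x-1)$ and $\mu=q_1+1/d_1$. Integrating $(t-n)/\mu\le\ln(t/n)\le(t-n)/n$ over $n\le t\le\mu$ gives

$$\frac{q_1^2}{2\mu}\le\phi(\mu,1/d_1)\le\frac{d_1q_1^2}{2}.$$

If $P_{\rm T}<\infty$, then $q_1\le P_{\rm T}$. Otherwise $q_1^2\le2P_{\rm C}(q_1+1/d_1)$. In both cases (b) follows.

If $\mu=\mu_{\rm T}$, then $\theta=0$ and $q_1\ge P_{\rm T}/m$. If $\mu=\mu_{\rm E}$, then $P_{\rm C}\le md_1q_1^2/2$. In both cases (c) follows.

## Appendix B: Proof of Lemma 2

Let $\delta=\|R-R'\|_F$ and $A=B^HB$, and let primes refer to $B'$. Since $R'\preceq(1+\delta)R$ and $R\preceq(1+\delta)R'$,

$$\frac{d_i}{1+\delta}\le d_i'\le(1+\delta)d_i,\qquad x'\le(1+\delta)x,\qquad g'\ge\frac g2\ \text{ if }\delta\le\frac g8. \tag{10}$$

We have $A-A'=B^HEB'$, where $E=R^{-1/2}(R'-R)R'^{-1/2}$. Hence

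$$(d_i-d_j')\,v_i^Hv_j'=\sqrt{d_id_j'}\,E_{ij},\qquad\sum_{i,j}|E_{ij}|^2\le\delta^2, \tag{11}$$

with $E_{ij}=u_i^HEu_j'$ if $d_id_j'>0$ and $E_{ij}=0$ otherwise. Also, for any scalar function $h$,

$$v_i^H\big(h(A)-h(A')\big)v_j'=\big(h(d_i)-h(d_j')\big)\,v_i^Hv_j'. \tag{12}$$

### A. The bound by the water level

Let $\mu_0=\min\{\mu,\mu'\}$ and $h(d)=[\mu_0-1/d]^+$. For $d>d'\ge0$,

$$0\le\frac{h(d)-h(d')}{d-d'}\sqrt{dd'}\le\mu_0.$$

Indeed, this expression vanishes if $d\le1/\mu_0$ and equals $1/\sqrt{dd'}$ if $d'\ge1/\mu_0$. In the remaining case it increases with $d'$ up to $d'=1/\mu_0$.

Thus (11) and (12) give $\|h(A)-h(A')\|_F\le\mu_0\delta$. By Lemma 1(a), $|\mu-\mu'|\le\mu_0\delta$. Restoring the larger of the two levels changes at most $m$ eigenvalues, each by at most this amount. The total is at most $(1+\sqrt m)\mu_0\delta$.

### B. The bound by the gap

By Lemma 1(b), the preceding bound is at most $Cx\delta$. It remains to prove the bound $Cx^\theta\delta/g$. Fix a large constant $C_1\ge2$.

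If $g\le C_1x^{\theta-1}$, the bound $Cx\delta$ suffices. If $\delta\ge g/8$, we use $\|f(B)\|_F+\|f(B')\|_F\le C(1+\delta)x^\theta\le Cx^\theta\delta/g$.

Now suppose that $g>C_1x^{\theta-1}$ and $\delta<g/8$. Then $x>2$, so $1/d_1\ge x/2$. By (10), both $1/d_2-1/d_1$ and $1/d_2'-1/d_1'$ are at least $gx/5>C_1x^\theta/5$. For large $C_1$ this exceeds $q_1$ and $q_1'$. Both responses therefore have rank one.

A rank-one response has power $q_1=\min\{P_{\rm T},\psi(1/d_1)\}$, where $\int_0^{\psi(n)}\ln(1+t/n)\,dt=P_{\rm C}$. Monotonicity and homogeneity give $\psi(n)\le\psi(\xi n)\le\xi\psi(n)$ for $\xi\ge1$. Hence $|q_1-q_1'|\le\delta q_1$.

For the direction, we argue as in the Davis–Kahan theorem [12]. For $i\ge2$, we have $d_1'-d_i\ge gd_1/2$ and $\sqrt{d_id_1'}\le2d_1$. By (11),

$$\|v_1v_1^H-v_1'v_1'^H\|_F^2=2\sum_{i\ge2}|v_i^Hv_1'|^2\le32\,\delta^2/g^2.$$

Since $q_1\le Cx^\theta$, the lemma follows.

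## Appendix C: Proof of Theorem 1

Let $\mathcal O$ be the bounded open convex set of Hermitian profiles with $-I/(2\eta+2)\prec Q_k\prec\bar PI$ for all $k$. On its closure, $I/2\preceq R_k\preceq(1+\eta\bar P)I$. Thus $F=(F_k)_k$ is defined there, and it is continuous by Lemma 2 applied to $2R_k$ and $\sqrt2H_{kk}$.

By Lemma 1(b), $0\preceq F_k\preceq C\sqrt{(1+\eta\bar P)x(H_{kk})}\,I$. For all large $\bar P$, the map $F$ therefore sends the closure of $\mathcal O$ into $\mathcal O$. A linear homotopy from $F$ to a constant map gives the Brouwer degree [13]

$$\deg(\mathrm{id}-F,\mathcal O,0)=1. \tag{13}$$

In particular $F$ has a fixed point, which is an NE.

Let the NE $Q^\star$ satisfy (7), and write $\kappa_k=\kappa(B_k)$. Put $e_k=\|Q_k-Q_k^\star\|_F/\sqrt{\kappa_k}$ and $\beta=\eta\max_{j\ne k}\sqrt{\kappa_j\kappa_k}<1$. For every feasible $Q$, Lemma 2 gives

$$\frac{\|F_k(Q)-Q_k^\star\|_F}{\sqrt{\kappa_k}}\le\sum_{j\ne k}\sqrt{\kappa_k\kappa_j}\,\|H_{jk}\|_2^2\,e_j\le\beta\max_je_j.$$

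This excludes a second NE.

Convergence follows by the usual argument [14]. The errors never exceed their initial maximum. If they are all at most $e$ from some time on, then eventually every link has updated using only data from after that time and no older data is used again. From then on all errors are at most $\beta e$. Repeating this step proves convergence.

## Appendix D: Proof of Theorem 2

Parts A–D allow any $\gamma\ge1$, with constants independent of $\gamma$. We use three known facts.

**(F1)** [9] Lebesgue measure on $\mathbb C^{N\times M}$ induces on $d_1\ge\dots\ge d_m>0$ a density proportional to $\prod_id_i^{|M-N|}\prod_{i<j}(d_i-d_j)^2$.

**(F2)** [15] A locally Lipschitz map $\Psi$ from an open subset of $\mathbb R^n$ to $\mathbb R^n$ is differentiable almost everywhere. For measurable $\mathcal B$ and $\varphi\ge0$,

$$\int_{\mathcal B}\varphi(\Psi(B))\,|\det\mathrm D\Psi(B)|\,dB=\int\#\big(\mathcal B\cap\Psi^{-1}(H)\big)\,\varphi(H)\,dH.$$

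**(F3)** [16], [17, Ch. 3] In a family of subsets of $\mathbb R^n$ that is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$, the number of connected components is uniformly bounded.

The NE property is definable in this structure. Hence the number of isolated NEs is at most a constant $n_0$, whatever the channels.

### A. Parametrizing the equilibria

Fix the cross channels. Given full-rank matrices $B=(B_1,\dots,B_K)$, put $Q_k=f(B_k)$ and define

$$\Psi_k(B)=R_k(Q)^{1/2}B_k.$$

Then $Q$ is an NE for the direct channels $\Psi(B)$, and its whitened channels are $B$. Conversely, every NE for full-rank direct channels $H$ arises in this way from exactly one point of $\Psi^{-1}(H)$.

On full-rank matrices, $\ln d_1,\dots,\ln d_m$ are locally Lipschitz, and hence so is $\ln\mu$ by Lemma 1(a). By (12), $\|h(A)-h(A')\|_F\le\mathrm{Lip}(h)\|A-A'\|_F$. Thus $f$ and $\Psi$ are locally Lipschitz.

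Where $f$ is differentiable, define a linear map on Hermitian $N\times N$ matrices by

$$\mathcal L_{B_k}(E)=\frac{d}{dt}f\big((I+tE)^{-1/2}B_k\big)\Big|_{t=0}.$$

Its rank is at most $r=m^2<a$. Applying Lemma 2 to the positive and negative parts of $E$ gives

$$\|\mathcal L_{B_k}\|\le2c_0\Lambda(B_k)\le2c_0\,x(B_k). \tag{14}$$

Since $f(B_k)$ depends only on $B_k^HB_k$, the Jacobian $\mathcal J$ of $F$ at the NE has zero diagonal blocks and off-diagonal blocks

$$\mathcal J_{kj}(X)=\mathcal L_{B_k}\big(R_k^{-1/2}H_{jk}XH_{jk}^HR_k^{-1/2}\big). \tag{15}$$

Write $F=f\circ\mathcal W$, where $f$ acts blockwise and $\mathcal W_k(Q)=R_k(Q)^{-1/2}H_{kk}$ with $H_{kk}$ held fixed. Then $\mathcal J=\mathrm Df\,\mathrm D\mathcal W$. Differentiating the identity $B_k=R_k(f(B))^{-1/2}\Psi_k(B)$ gives

$$I=\mathrm D\mathcal W\,\mathrm Df+\operatorname{diag}(R_k^{-1/2})\,\mathrm D\Psi.$$

Using $\det(I-XY)=\det(I-YX)$, we obtain

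$$\det\mathrm D\Psi=\det(I-\mathcal J)\prod_k(\det R_k)^M. \tag{16}$$

Below, $\varphi$ is the joint Gaussian density of the direct channels. We abbreviate $x_k=x(B_k)$ and $\Lambda_k=\Lambda(B_k)$.

### B. The tail of the sensitivity

For a matrix with independent $\mathcal{CN}(0,\gamma)$ entries, $x$ depends only on the norm and $g$ only on the direction. They are therefore independent. The Gamma law of the squared norm and the factor $(d_1-d_2)^2$ in (F1) give

$$\mathbb P(x\ge t)\le C(\gamma t)^{-MN}\quad(t\ge2),\qquad\mathbb P(g\le u)\le Cu^3\quad(u>0). \tag{17}$$

Hence, for $t\ge2$,

$$\mathbb P(\Lambda\ge t)\le Ct^{-3}\,\mathbb E[x^{3\theta};\,x\ge t]\le C\gamma^{-MN}t^{-a}. \tag{18}$$

If $\Lambda_1\ge\Lambda_2$ and $\Lambda_1\Lambda_2\ge t$, then $\Lambda_1\ge t/\min\{\Lambda_2,\sqrt t\}$. For two independent such matrices and $t\ge4$, it follows that

$$\mathbb P(\Lambda_1\Lambda_2\ge t)\le C\gamma^{-MN}t^{-a}\,\mathbb E\big[\min\{\Lambda_2,\sqrt t\}^a\big]\le C\gamma^{-MN}t^{-a}\ln t. \tag{19}$$

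### C. The upper bound

Keep the cross channels fixed. In this part, $\eta$ denotes any positive upper bound on $\max_k\sum_{j\ne k}\|H_{jk}\|_2^2$, and we assume $\eta\le\eta_0$ for a small constant $\eta_0$.

Put $t_0=(c_0\eta)^{-2}$, and call an NE *sensitive* if $\Lambda_j\Lambda_k\ge t_0$ for some $j\ne k$. Every NE that violates (7) is sensitive. We show that

$$\mathbb P(\text{a sensitive NE exists})\le C\gamma^{-MN}\eta^{2a}\ln(1/\eta). \tag{20}$$

Let $y_k=x(H_{kk})$. At every NE, Lemma 1(b) gives

$$x_k\le y_k\|R_k\|_2,\qquad\|R_k-I\|_F\le C\eta\max_{j\ne k}x_j^\theta. \tag{21}$$

*1) Case of bounded interference:* Suppose that $\theta=0$, or that $y_k\le\eta^{-2}$ for all $k$. Then every NE has $R_k\preceq C_2I$ for all $k$. This is immediate for $\theta=0$. For $\theta=1/2$, (21) shows that $w=\eta\max_k\sqrt{x_k}$ satisfies $w^2\le1+Cw$, so $w\le C$.

Let $\mathcal B$ be the set of $B$ that describe a sensitive NE with all $R_k\preceq C_2I$. We first bound $\det(I-\mathcal J)$ on $\mathcal B$. By (14) and (15), block row $k$ of $\mathcal J$ has norm at most $\lambda_k=2c_0\eta\Lambda_k$. Relabel the links so that $\lambda_1\ge\lambda_2\ge\cdots$. Then $\lambda_1\lambda_2\ge1$.

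Expand $\det(I-\mathcal J)$ in principal minors of $\mathcal J$, using orthonormal bases of the blocks. Consider a minor with $r_k$ rows from block $k$. By the rank bound and the zero diagonal blocks, it vanishes unless all $r_k\le r$ and $r_1\le\sum_{k\ne1}r_k$. By Hadamard's inequality, its modulus is at most $\prod_k\lambda_k^{r_k}$.

If $\lambda_2<1$, this product is at most $(\lambda_1\lambda_2)^{r_1}$. If $\lambda_2\ge1$, we bound each factor by $\max\{1,\lambda_k\}^r$. In both cases,

$$|\det(I-\mathcal J)|\le C(\lambda_1\lambda_2)^r\prod_{k\ge3}(1+\lambda_k)^r.$$

Since $R_k\succeq I$, we have $\varphi(\Psi(B))\le\varphi(B)$. Now apply (F2) and (16), and sum over the choices of the leading pair:

$$\mathbb P\big(H\in\Psi(\mathcal B)\big)\le C\,\mathbb E\Big[\Big(\frac{\Lambda_1\Lambda_2}{t_0}\Big)^r;\ \Lambda_1\Lambda_2\ge t_0\Big]\prod_{k\ge3}\mathbb E(1+\lambda_k)^r.$$

On the right side, the $B_k$ are *independent* Gaussian matrices. Since $r<a$, (18) and (19) bound this by the right side of (20).

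*2) Case of a very deep fade:* Suppose that $\theta=1/2$ and some $y_k>\eta^{-2}$. By symmetry and a union bound, we may take $k=1$. Put

$$\tau=\eta^2y_1>1,\qquad Y=\max_{k\ne1}y_k,\qquad g_0=g(H_{11}).$$

We claim that no NE is sensitive if $g_0\ge C_3\eta\tau Y$, for a large constant $C_3$. The constants $C$ in this argument do not depend on $C_3$.

The hypothesis implies $\eta\tau Y\le1/C_3$. At an NE, let $X=\max_{k\ne1}x_k\ge1$. By (21), $\eta\sqrt{x_1}\le\sqrt\tau(1+C\eta X)$, and therefore

$$X\le Y(1+C\eta X+C\eta\sqrt{x_1})\le CY\sqrt\tau\,(1+\eta X).$$

For large $C_3$ the last term can be absorbed into the left side, which gives $X\le CY\sqrt\tau$. Then $\|R_1-I\|_F\le Cg_0/C_3\le g_0/8$. By (10), $g(B_1)\ge g_0/2$ and $x_1\le2y_1$, so $\Lambda_1\le3\sqrt\tau/(\eta g_0)$. For $j,k\ne1$, it follows that

$$\eta^2\Lambda_1\Lambda_k\le\frac{C\eta\tau Y}{g_0}\le\frac C{C_3},\qquad\eta^2\Lambda_j\Lambda_k\le\eta^2X^2\le\frac C{C_3^2}.$$

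This proves the claim.

The variables $g_0,\tau,Y$ are independent, and $MN>3$. By (17),

$$\mathbb P(\tau>1,\ g_0<C_3\eta\tau Y)\le C\eta^3\,\mathbb E[Y^3]\,\mathbb E[\tau^3;\tau>1]\le C\gamma^{-MN}\eta^{2MN+3}.$$

Here $2MN+3=2a$, so (20) is proved.

*3) Averaging over the cross channels:* Take $\eta=\epsilon Z$ with $Z=1+\sum_{j\ne k}\|G_{jk}\|_F^2$, the sum running over all ordered pairs. Since $Z\ge1$ has an exponential tail,

$$\pi_3\le C\gamma^{-MN}\epsilon^{2a}\ln(1/\epsilon)+Ce^{-c/\epsilon}. \tag{22}$$

### D. A source of multiple equilibria

*1) Negative index:* Suppose that $f$ is differentiable at each $B_k$ and that $\det(I-\mathcal J)\le-1$. On all sufficiently small spheres around the corresponding NE, $\mathrm{id}-F$ is linearly homotopic to its linearization without zeros. The NE is thus isolated and has index $-1$. By (13), another NE exists.

By (F3), each $H$ has at most $n_0$ preimages $B$ of this kind. By (16), $|\det\mathrm D\Psi|\ge1$ at each of them. Hence (F2) and Fubini's theorem give

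$$\pi_1\ge\frac1{n_0}\int\mathbb E_G\big[\varphi(\Psi(B));\ \det(I-\mathcal J)\le-1\big]\,dB, \tag{23}$$

where $\mathbb E_G$ averages over the cross channels with $B$ fixed.

*2) The gain of one link:* For a single matrix $B$ with $q_2>0$ at which $f$ is differentiable, define $\ell(B)=v_2^H\mathcal L_B(u_1u_1^H)v_2$.

The perturbation $tu_1u_1^H$ replaces $1/d_1$ by $(1+t)/d_1$. It leaves the other eigenvalues and all eigenvectors unchanged. So $\ell$ is the right derivative of $\mu$ at $t=0$. If $\mu=\mu_{\rm E}$, differentiating (5) gives

$$\frac{d\mu_{\rm E}}{dt}=\frac{q_1}{\sum_i[\ln(\mu d_i)]^+}\ge\frac{q_1}{m\ln(1+q_1d_1)}\ge\frac1{md_1}. \tag{24}$$

If $\mu=\mu_{\rm T}$, the displaced power $t/d_1$ is shared among at most $m$ streams, so $\mu_{\rm T}$ rises by at least $t/(md_1)$ for small $t>0$. In all cases, $\ell(B)\ge1/(md_1)$.

*3) Faded links with two streams:* For $z\le1/2$, let

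$$\mathcal F(z)=\{B:\ z\le d_1\le2z,\ \ g\le c_1z^{1-\theta}\},$$

where $c_1\le1/2$. On this set, $1/d_2-1/d_1=g/d_2\le2c_1z^{-\theta}$. By Lemma 1(c), we can fix $c_1$ so that $q_2>0$ throughout. Then, at points of differentiability in $\mathcal F(z)$,

$$\ell\ge\frac1{2mz},\qquad x\le\frac2z,\qquad\text{and moreover}\quad\operatorname{vol}\mathcal F(z)\ge cz^a. \tag{25}$$

For the volume, rescaling $B$ by $\sqrt z$ contributes $z^{MN}$. Integrating (F1) over the rescaled set, with $d_3,\dots,d_m\le1/4$, contributes at least $cz^{3(1-\theta)}$.

*4) The feedback loop:* Let $u_i^{(k)},v_i^{(k)}$ be the singular vectors of $B_k$. For $0<\omega\le1$, define reference cross channels

$$G^0_{21}=u_1^{(1)}v_2^{(2)H},\qquad G^0_{12}=\sqrt\omega\,u_1^{(2)}v_2^{(1)H},\qquad G^0_{jk}=0\ \text{ otherwise}.$$

Let $\mathcal J^0$ be given by (15) with $H_{jk}=\sqrt\epsilon\,G^0_{jk}$ and with every $R_k$ replaced by $I$. It has only two nonzero blocks, both of rank one, so

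$$\det(I-\mathcal J^0)=1-\omega\epsilon^2\,\ell(B_1)\,\ell(B_2). \tag{26}$$

For $\delta\le1$, let $\mathcal E_\delta$ be the event that $\|G_{jk}-G^0_{jk}\|_F\le\delta$ for all $j\ne k$. Uniformly in $B$ and $\omega$,

$$\mathbb P(\mathcal E_\delta)\ge c\,\delta^{2MNK(K-1)}. \tag{27}$$

When comparing $\mathcal J$ with $\mathcal J^0$, we may multiply block $(k,j)$ of both by $w_j/w_k$, for any positive weights $w_k$. This is a similarity, so it changes neither determinant.

### E. The lower bound

Let $\gamma=\omega=1$. Choose $z_1\in[\epsilon^{3/2},\epsilon]$ and put $z_2=\epsilon^2/(12m^2z_1)$. Consider the set of $B$ with

$$B_1\in\mathcal F(z_1),\qquad B_2\in\mathcal F(z_2),\qquad1\le\|B_k\|_F\le2\quad(k\ge3).$$

By (25), its volume is at least $c(z_1z_2)^a\ge c\,\epsilon^{2a}$. By (25) and (26), $\det(I-\mathcal J^0)\le-2$ almost everywhere on it.

On $\mathcal E_\delta$, Lemma 1(b) gives $\|R_k-I\|_2\le C\epsilon^{1/4}$ for all $k$. Take $w_k=\sqrt{x_k}$. By (14), the weighted block $(k,j)$ has norm at most $C\epsilon\sqrt{x_jx_k}$. This is $O(1)$ if $\{j,k\}=\{1,2\}$ and $O(\epsilon^{1/4})$ otherwise.

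The weighted matrices $\mathcal J$ and $\mathcal J^0$ are therefore bounded, and by (15) they differ by at most $C(\delta+\epsilon^{1/4})$. For a small constant $\delta$ and all small $\epsilon$, we obtain $\det(I-\mathcal J)\le-1$. Also, $\Psi(B)$ is bounded, so $\varphi(\Psi(B))\ge c$.

This set thus contributes at least $c\,\epsilon^{2a}$ to (23). The values $z_1=3^{-i}$ in $[\epsilon^{3/2},\epsilon]$ give at least $c\ln(1/\epsilon)$ disjoint sets of this kind. Together with (22), this proves (8).

## Appendix E: Proof of Theorem 3

The upper bound on the probabilities is (22). For the lower bound, fix $\nu\in(0,1)$ and let the constants depend also on $s$ and $\nu$. Put

$$L=\ln(1/\epsilon),\qquad z=\epsilon^{2+\nu}/L^3,\qquad\omega=\delta=\epsilon^\nu.$$

Take $B_1\in\mathcal F(z)$. For $k\ge2$, take $B_k$ with $d_1,\dots,d_m\in[\gamma,2\gamma]$. This set of $B$ has volume at least $cz^a\gamma^{(K-1)MN}$.

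For $k\ge2$, equation (5) gives $\mu_{\rm E}\sim P_{\rm C}/(m\ln\gamma)$, while $\mu_{\rm T}\ge P_{\rm T}/m$. For small $\epsilon$, therefore, $\mu=\mu_{\rm E}<\mu_{\rm T}$, all $m$ streams are active, and $q_1\sim\mu$. By (24), $\ell(B_2)\ge c/L^2$. Then (25) and (26) give $\det(I-\mathcal J^0)\le1-cL$.

On $\mathcal E_\delta$, every cross channel leaving transmitter 1 has squared norm at most $4\epsilon^{1+\nu}$. Hence

$$\|R_k-I\|_2\le C\epsilon^{1+\nu}z^{-1/2}+C\epsilon\le C\epsilon^{\nu/2}L^{3/2}.$$

Take $w_1=\epsilon^{-1-\nu}$ and $w_k=1$ for $k\ge2$. By (14) and (15), the weighted blocks $(1,2)$ and $(2,1)$ have norms $O(L^3)$ and $O(1)$. They differ from those of $\mathcal J^0$ by $O(\epsilon^{\nu/2}L^5)$. All other weighted blocks are $O(\epsilon^\nu L^3)$.

The determinant is a polynomial of fixed degree, so $\det(I-\mathcal J)-\det(I-\mathcal J^0)\to0$ uniformly. Thus $\det(I-\mathcal J)\le-1$ for small $\epsilon$.

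Finally, $\|\Psi_k(B)\|_F^2\le C\gamma$, so $\varphi(\Psi(B))\ge c\gamma^{-KMN}$. By (23) and (27),

$$\pi_1\ge c\,\gamma^{-MN}\,\epsilon^{(2+\nu)a+2MNK(K-1)\nu}\,L^{-3a}.$$

Taking logarithms and letting first $\epsilon\to0$ and then $\nu\to0$ proves the theorem.

## Appendix F: Proof of Theorem 4

Let $\sigma_k=d_m(H_{kk})$. Since $m\ge2$, (F1) gives $\mathbb P(\|H_{kk}\|_2\ge1,\ \sigma_k\le t)\ge ct^b$ for small $t$.

Since $T_1\preceq I$ and $\|J_1\|_2\ge\|\bar H_{21}\|_2^2$, we have

$$\alpha_1\ge\epsilon\,\|H_{11}\|_2^2\,\|G_{21}V_2\|_2^2/\sigma_1^2.$$

Given the direct channels, the event $\|G_{21}V_2\|_2\ge1$ has a fixed positive probability. Taking $t=\sqrt\epsilon$ yields $\mathbb P(\alpha_1\ge1)\ge c\,\epsilon^{b/2}$.

Next, let $u$ be the left singular vector of $H_{11}$ that belongs to $\sigma_1$. Then $S_{12}\ge\epsilon\|u^HG_{21}\|_2^2/\sigma_1$, and a symmetric bound holds for $S_{21}$. The event $\sigma_1,\sigma_2\le\epsilon$ has probability at least $c\,\epsilon^{2b}$. Conditionally on it, $S_{12}\ge1$ and $S_{21}\ge1$ hold together with probability at least $c$. In that case $\rho(S)\ge\sqrt{S_{12}S_{21}}\ge1$.

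## References

[1] C. Pan, W. Xu, J. Wang, H. Ren, W. Zhang, N. Huang, and M. Chen, "Totally distributed energy-efficient transmission in MIMO interference channels," arXiv:1503.04030, 2015.

[2] G. Scutari, D. P. Palomar, and S. Barbarossa, "The MIMO iterative waterfilling algorithm," *IEEE Trans. Signal Process.*, vol. 57, 2009; arXiv:0812.2324.

[3] G. Miao, N. Himayat, G. Y. Li, and S. Talwar, "Distributed interference-aware energy-efficient power optimization," *IEEE Trans. Wireless Commun.*, vol. 10, no. 4, 2011.

[4] I. Stupia, L. Sanguinetti, G. Bacci, and L. Vandendorpe, "Power control in networks with heterogeneous users: A quasi-variational inequality approach," arXiv:1308.4840, 2013.

[5] G. Bacci, E. V. Belmega, P. Mertikopoulos, and L. Sanguinetti, "Energy-aware competitive power allocation for heterogeneous networks under QoS constraints," arXiv:1408.7004, 2014.

[6] G. Thiran, I. Stupia, and L. Vandendorpe, "Energy efficient competitive resource allocation in MIMO networks," arXiv:2012.07312, 2020.

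[7] G. Scutari, D. P. Palomar, and S. Barbarossa, "Optimal linear precoding strategies for wideband non-cooperative systems based on game theory—Part I: Nash equilibria," arXiv:0707.0568, 2007.

[8] L. Rose, S. M. Perlaza, and M. Debbah, "On the Nash equilibria in decentralized parallel interference channels," arXiv:1106.2650, 2011.

[9] L. Zheng and D. N. C. Tse, "Diversity and multiplexing: A fundamental tradeoff in multiple-antenna channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[10] E. Kohlberg and J.-F. Mertens, "On the strategic stability of equilibria," *Econometrica*, vol. 54, 1986.

[11] A. McLennan, "The expected number of Nash equilibria of a normal form game," *Econometrica*, vol. 73, 2005.

[12] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, 1970.

[13] K. Deimling, *Nonlinear Functional Analysis*. Springer, 1985.

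[14] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[15] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992, Ch. 3.

[16] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[17] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.
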